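# C-RAG Revisited: Short Proofs and Corrected Conditions for Certified Generation Risks

Claude

*Autonomous unpublished manuscript*

## Abstract

Retrieval-augmented generation (RAG) is widely used to make language models more reliable. The main theorem of C-RAG (Kang et al., 2024) states that RAG has a smaller conformal generation risk than the vanilla model, with probability at least $1-p_t-p_r$. We ask *1) how simply this theorem can be proved, 2) what it guarantees, and 3) which conditions make its conclusion useful.*

We prove the theorem as stated in three lines. The proof shows that it is vacuous, because its attention hypothesis is incompatible with softmax normalization. If that hypothesis is required only for a typical knowledge base, the theorem becomes false, and we give a counterexample. We then give a short proof of a stronger inequality under corrected, satisfiable hypotheses. These hypotheses do not follow from the original ones. Finally, we give a short proof of the C-RAG bound on the expected risk under distribution shifts, without its restriction on the shift radius.

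## 1. Introduction

A RAG model answers a query after reading examples retrieved from a knowledge base (Lewis et al., 2020). Kang et al. (2024), cited below as [K], measure the benefit by the *conformal generation risk*, an upper confidence bound on the risk computed from calibration data. Their main result [K, Thm. 1], which we call the *comparison theorem*, says that retrieval lowers this bound with high probability. Their argument combines a multinomial tail bound, two uses of Chebyshev's inequality, an expansion of the expected attention output, and Hoeffding's inequality. This leads to our questions:

*How much of this argument is needed? Can the hypotheses be met? Under what conditions does retrieval provably help?*

We show the following.

- **(a)** As stated, the comparison theorem follows from the fact that attention weights sum to one (Thm. 1). The proof covers the full statement, but it does so by showing that no model meets the hypotheses.
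- **(b)** The natural relaxation that makes the hypotheses satisfiable is false (Thm. 2). A meaningful version therefore needs different assumptions.
- **(c)** Suppose that the two quality conditions hold pointwise instead of on average, and that the knowledge base is large enough. Then the inequality of [K] holds with smaller error terms (Thm. 3). The argument is short: all retrieved examples are positive, so retrieval spoils no correct answer, so one repaired answer is enough.
- **(d)** The distribution-shift guarantee [K, Thm. 2] follows from expanding one square and applying two standard confidence bounds (Thm. 4).

No result of [K] is used in our proofs.

## 2. Related work

**Retrieval-augmented generation.** The model, the quality measures and the target inequality are those of [K]. So is the plan of first counting positive examples and then following the prediction margin. We know of no other proof or correction of the comparison theorem. Guo et al. (2025) and Lad & Hao (2026) bound the risk of retrieval in linear regression, which is a different model. The fact behind Thm. 1 is elementary and well known: softmax weights must spread out as the context grows. Veličković et al. (2024) study this effect in general.

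**Conformal risk control.** The Hoeffding–Bentkus confidence bound comes from Bates et al. (2021) and Angelopoulos et al. (2021). For distribution shifts, [K] invoke a theorem of Weber et al. (2022), proved with a Gram determinant following Weinhold (1968). We take from Weber et al. both the use of square-root densities and the idea of inserting confidence bounds for the mean and variance. Our Lem. 2 drops one term from their inequality. In exchange, it has a direct proof and holds for every radius.

## 3. Preliminaries

Fix a calibration size $n$ and $\delta\in(0,1)$. Let $h(u,b)=u\ln\frac ub+(1-u)\ln\frac{1-u}{1-b}$. For $u,b\in[0,1]$, put

$$F_1(u,b)=e^{-n\,h(\min\{u,b\},\,b)},\qquad F_2(u,b)=e\,\mathbb P\big[\mathrm{Bin}(n,b)\le\lceil nu\rceil\big].$$

Both functions are continuous and nonincreasing in $b$. The conformal generation risk at empirical risk $u$ is the smaller of their two inverses:

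$$U_\delta(u)=\max\{b\in[0,1]:F_1(u,b)\ge\delta,\ F_2(u,b)\ge\delta\}.$$

We set $U_\delta(u)=1$ for $u>1$. Only two properties are needed, and both are proved in App. B.

**Lemma 1.** *We have $U_\delta(u)\ge u$ on $[0,1]$, and $U_\delta$ is strictly increasing on $\{0,\frac1n,\dots,1\}$.*

## 4. Conformal generation risks with and without retrieval

### 4.1. Problem setup

We write $n,K,N$ for the quantities $N_{\rm cal},N_{\rm rag},N_{\rm ext}$ of [K], with $1\le K\le N$.

Each instance is a token $x$ from a finite vocabulary, with label $g(x)\in\{1,\dots,C\}$, where $C\ge2$. A token is *positive* for $x$ if it has label $g(x)$, and *negative* otherwise. The $n$ calibration queries are i.i.d. from $\mathcal D$. Independently, the $N$ entries of the knowledge base are i.i.d. from $\mathcal D_{\rm ext}$. Label $c$ has probabilities $r^{(c)}_{\rm cal}$ and $r^{(c)}_{\rm ext}$ under these laws, and $r=\min_c r^{(c)}_{\rm ext}>0$.

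Given $x$, the retriever returns the $K$ entries $q_1,\dots,q_K$ of highest similarity $s(x,\cdot)$, with ties broken arbitrarily. The prompt is $(q_1,\dots,q_K,q_{K+1})$ with $q_{K+1}=x$. The one-layer transformer of [K, Eq. (5)] has scores

$$z(x)=W_PW_VW_Ex,\qquad z^{\rm rag}(x)=z(x)+\sum_{i=1}^{K+1}a_i\,z(q_i)\tag{1}$$

without and with retrieval. The attention weights of position $j$ are the softmax over $i$ of the logits $(W_KW_Eq_i)^\top W_QW_Eq_j$. The $a_i$ are the weights of position $K+1$.

As in the proof in [K, App. F.4], the loss is $0$ if $g(x)$ is the unique highest-scoring label, and $1$ otherwise. The empirical risks on the calibration set are $\hat R$ and $\hat R_{\rm rag}$. The conformal generation risks are $\hat\alpha=U_\delta(\hat R)$ and $\hat\alpha_{\rm rag}=U_\delta(\hat R_{\rm rag})$.

The negative margin of the vanilla model and its distribution function are

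$$M(x)=\max_{c\ne g(x)}O_c(x)-O_{g(x)}(x)\in[-1,1],\qquad \Phi_M(v)=\mathbb P_{x\sim\mathcal D}[M(x)<v].$$

The main text of [K] takes $O=\mathrm{softmax}(z)$. Its proof takes $O=z$, regarded as a probability vector. Thms. 1 and 2 hold under both conventions, and Thm. 3 uses the second. In either case the vanilla model errs exactly when $M(x)\ge0$.

### 4.2. The comparison theorem

**Definition 1** ($V$-retrieval model [K]). Let $S=s(x,x^+)-s(x,x^-)$, where $x\sim\mathcal D$ and $x^+,x^-$ are drawn independently from $\mathcal D_{\rm ext}$, conditioned to be positive and negative for $x$. We require

$$L:=\mathbb E\ln(1+e^{-S})<\ln2,\qquad V:=\frac{\sqrt{\mathrm{Var}\,S}}{-\ln(e^L-1)}<1.$$

This is the form used in [K, App. F]. The main text of [K] misprints the quotient as a product.

**Definition 2** ($(d^+,\Phi_M)$-transformer [K]). We require that

- (a) every attention weight between prompt positions with the same label is at least $d^+>0$;
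- (b) $\mu:=\int_{-1}^1\Phi_M(v)\,dv-1=-\mathbb EM$ is positive.

Put $t=\frac12d^+K\mu$ and $\Delta=\Phi_M(t)-\Phi_M(0)=\mathbb P[0\le M<t]$.

**Comparison theorem** ([K, Thm. 1]). *Assume Defs. 1 and 2 and*

$$\text{(C1) } rN>2\sqrt{2\ln10},\qquad\text{(C2) } K>2/d^+,\qquad\text{(C3) } NV^{rN/4}<4/9.$$

*Then*

$$\mathbb P[\hat\alpha_{\rm rag}<\hat\alpha]\ge1-p_t-p_r,\tag{2}$$

*where*

$$p_t=e^{-2n\Delta^2},\qquad p_r=\frac{25}{K}\Big(4-9\sum_c r^{(c)}_{\rm cal}\big(1.5-r^{(c)}_{\rm ext}\big)N\,V^{r^{(c)}_{\rm ext}N/4}\Big)^{-2}.$$

## 5. Theoretical analysis of the comparison theorem

This section proves the statement above, refutes its relaxation, and gives a corrected version. The proofs are in App. C.

### 5.1. The stated theorem holds vacuously

In [K], Def. 2(a) is a property of the transformer, and no failure probability is attached to it. Our proof needs it only for prompts that occur with positive probability.

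**Theorem 1** (The comparison theorem as stated). *If Def. 2(a) holds almost surely, then $Kd^+\le1$. Hence (C2) never holds together with Def. 2, and the comparison theorem is true.*

*Remarks.* (R1) The conflict does not depend on rare prompts. Under (C2), *every* prompt with at least $K/2$ retrieved positives violates Def. 2(a). These are exactly the prompts on which the argument of [K] is carried out. (R2) The comparison under distribution shifts [K, Thm. 3] also assumes Def. 2 and (C2), so the same proof covers it.

### 5.2. The relaxed theorem is false

One could try to give the theorem content by requiring Def. 2(a) only for the knowledge base at hand, or only with high probability. The hypotheses can then be met, but the conclusion fails.

**Theorem 2** (Counterexample). *There are a retriever, a transformer, a law $\mathcal D=\mathcal D_{\rm ext}$ and an integer $B$ with the following properties, for $N=BK$ and $d^+=1/(0.36K)$.*

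1. *Def. 1, Def. 2(b) and (C1)–(C3) hold for all large $K$.*
2. *With probability tending to one as $K\to\infty$, the knowledge base is such that Def. 2(a) holds for every query.*
3. *We have $p_t=e^{-n/50}$, and $p_r\to0$ as $K\to\infty$.*
4. *For every knowledge base and every calibration set, $\hat\alpha_{\rm rag}=\hat\alpha$.*

*Remarks.* (R1) The left side of (2) is $0$, while the right side tends to $1$ as $n,K\to\infty$. A variant in App. C.2 makes RAG strictly worse. (R2) The example exposes two steps in [K]. App. F.3 there treats comparisons that share a query and a negative example as independent. The resulting Prop. 3 predicts an expected fraction of at least $0.9-o(1)$ positives, whereas here it is at most $0.34+o(1)$. App. F.4 there treats a gain in the expected margin as a shift of the whole margin distribution.

### 5.3. Retrieval quality under a pointwise condition

The first correction imposes the variance condition on each pair of a query and a negative example.

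**(A1)** For every $x\in\operatorname{supp}\mathcal D$ and every negative $x^-\in\operatorname{supp}\mathcal D_{\rm ext}$, we have $\sqrt{\mathrm{Var}\,S}<\mathbb ES$, where only $x^+$ is random.

**Proposition 1** (All retrieved examples are positive). *Under (A1), for each $x\in\operatorname{supp}\mathcal D$, the probability that some retrieved example is negative is at most $e^{K-rN/4}$.*

*Remarks.* (R1) Jensen's inequality gives $-\ln(e^L-1)\le\mathbb ES$. So (A1) holds if Def. 1 holds conditionally on each pair $(x,x^-)$. (R2) The bound concerns actual top-$K$ retrieval. We do not assume that the retrieved examples are independent.

### 5.4. RAG lowers the conformal generation risk under pointwise conditions

The second correction asks each stored example to attain the margin that Def. 2(b) gives the average query. In [K], a stored example encodes its answer along with its input, which makes this a natural condition.

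**(A2)** For every $y\in\operatorname{supp}\mathcal D_{\rm ext}$, we have $M(y)\le-\mu$.

**Theorem 3** (Corrected comparison theorem). *Take $O=z$, and assume Def. 2, (A1) and (A2). Then*

$$\mathbb P[\hat\alpha_{\rm rag}<\hat\alpha]\ \ge\ 1-(1-\Delta)^n-n\,e^{K-rN/4}.\tag{3}$$

*If $rN\ge4\big(K+\ln(nK)\big)$, the right side is at least $1-p_t-1/K$. If Def. 1 and (C3) also hold, then $1/K<p_r$, and (2) follows.*

*Remarks.* (R1) Condition (C2) is gone, and Sec. 7 shows that the hypotheses can be met. (R2) The threshold $t$ and the gain $\Delta$ are exactly those of [K]. (R3) No concentration of the empirical risk is needed, because the losses are compared query by query. This improves the exponent from $2n\Delta^2$ to $n\ln\frac1{1-\Delta}$.

## 6. Generation risks under distribution shifts

Now let $R$ be any loss with values in $[0,1]$, and let $n\ge2$. Let $\hat R$ and $\hat V$ be its sample mean and unbiased sample variance on the calibration set. For laws $\mathcal D,\mathcal Q$ with densities $p,q$, the Hellinger distance is given by $H(\mathcal D,\mathcal Q)^2=1-\int\sqrt{pq}$. For $\rho\in[0,1]$, define $\theta\in[0,\pi/2]$ by

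$$\cos\theta=1-\rho^2,\qquad\sin\theta=\rho\sqrt{2-\rho^2}.$$

**Lemma 2.** *Let $\sigma^2=\mathrm{Var}_{\mathcal D}R$. If $H(\mathcal D,\mathcal Q)\le\rho$, then*

$$\mathbb E_{\mathcal Q}R\le\sin^2\theta+\cos^2\theta\;\mathbb E_{\mathcal D}R+\sigma\sin2\theta.$$

Define

$$G_\rho=\sin^2\theta+\cos^2\theta\Big(\hat R+\sqrt{\tfrac{\ln(4/\delta)}{2n}}\Big)+\sin2\theta\Big(\sqrt{\hat V}+\sqrt{\tfrac{2\ln(4/\delta)}{n-1}}\Big).$$

After collecting terms, the certificate of [K, Thm. 2] is

$$\hat\alpha(\rho)=U_{\delta/8}\Big(G_\rho+\sqrt{\tfrac{\ln(8/\delta)}{2n}}\Big).$$

**Theorem 4** (Risk guarantee for every radius). *With probability at least $1-\delta/2$, for all $\rho\in[0,1]$ and all $\mathcal Q$ with $H(\mathcal D,\mathcal Q)\le\rho$,*

$$\mathbb E_{\mathcal Q}R\le\min\{G_\rho,1\}\le\hat\alpha(\rho).$$

*Remarks.* (R1) Compared with [K, Thm. 2], the radius is unrestricted and the failure probability is halved. The final application of $U_{\delta/8}$ is also unnecessary. (R2) As in Bates et al. (2021), the certified quantity is the expected loss. The display in [K] is written with a single test loss, but it cannot be read that way. A Bernoulli$(1/2)$ loss exceeds any bound below $1$ at least half of the time. The proofs are in App. D.

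## 7. Evaluation on explicit models

**The hypotheses of Thm. 3 can be met.** Take two labels, $s(x,y)=\mathbf 1[g(x)=g(y)]$, and uniform attention, so that $d^+=1/(K+1)$. Let $\mathcal D_{\rm ext}$ be uniform on two tokens, one per label, each scoring $1$ on its own label and $0$ on the other. With probability $0.9$ a query is one of these tokens. Otherwise it scores $0.4$ on its own label and $0.6$ on the other.

Then $S\equiv1$ and $\mu=0.88$, so (A1) and (A2) hold. Also $t\ge0.22$, so $\Delta=0.1$. For $K=5$, $n=100$ and $N=200$, the bound (3) exceeds $0.9999$.

**(A1) cannot be replaced by Def. 1.** In this model, add to $\mathcal D_{\rm ext}$ a duplicate of each stored token, with total mass $\varepsilon$. Give the duplicates similarity $2$ to queries of the opposite label. Def. 1 holds for small $\varepsilon$, while Def. 2, (A2) and $\Delta$ are unchanged. As $N\to\infty$, with probability tending to one only negatives are retrieved, and then no error is repaired.

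**(A2) cannot be dropped.** In the first model, keep the queries but store tokens with scores $(\frac12,\frac12)$. Def. 2, (A1) and $\Delta$ are unchanged, and retrieval alters no prediction.

## 8. Conclusion

The comparison theorem of C-RAG has a three-line proof because its hypotheses conflict, and its natural relaxation is false. Under pointwise quality conditions and with a large enough knowledge base, its inequality holds with smaller error terms, by a short query-by-query comparison. The bound on the expected risk under distribution shifts needs no new assumption.

# Appendices

## A. Discussion of limitations

Thm. 1 proves the original statement in full, but says nothing about any actual model. Thm. 3 has content, but it is a corrected theorem. It adds (A1) and (A2), and it needs a lower bound on $N$ to recover (2). It also measures margins before the output softmax, as the proof in [K] does. Thm. 2 and Sec. 7 show that additional assumptions are needed, though we do not claim that ours are the weakest possible. Like the argument in [K], Thm. 3 concerns one attention layer and the zero-one loss.

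## B. Proof of Lem. 1

We have $F_1(u,u)=1$. The law $\mathrm{Bin}(n,u)$ has a median at most $\lceil nu\rceil$ (Kaas & Buhrman, 1980), so $F_2(u,u)\ge e/2>\delta$. Hence $U_\delta(u)\ge u$.

Let $u<u'$ be grid points and put $b=U_\delta(u)$. Both $F_i(u,0)$ exceed $\delta$ and $F_2(u,1)=0$, so $0<b<1$. Therefore $F_2(u',b)>F_2(u,b)\ge\delta$.

If $u'\ge b$, then $F_1(u',b)=1>\delta$. Otherwise $F_1(u',b)>F_1(u,b)\ge\delta$, since $h(\cdot,b)$ is strictly decreasing on $[0,b]$. Continuity in $b$ now gives $U_\delta(u')>b$. ∎

## C. Proofs for Sec. 5

### C.1. Proof of Thm. 1

Since $r>0$, with positive probability every entry of the knowledge base has the label of the query. On this event Def. 2(a) gives

$$Kd^+\le a_1+\dots+a_K\le1.$$

Condition (C2) says $Kd^+>2$, so the hypotheses of the comparison theorem are never all satisfied. ∎

### C.2. Proof of Thm. 2

*Proof sketch.* The retriever prefers the topic of the query to its label, so no label fills half of the prompt. The scores are one-hot, so attention cannot outweigh the residual term.

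*Proof.* Let $B$ be a multiple of $10$. The tokens are the pairs $(b,c)\in\{1,\dots,B\}\times\mathbb Z_3$, with topic $b$ and label $c$. Both $\mathcal D$ and $\mathcal D_{\rm ext}$ are uniform, so $r=1/3$. With $e_0,e_1,e_2$ the standard basis, set

$$s\big((b,c),(b',c')\big)=2\cdot\mathbf 1[b=b']+\mathbf 1[c=c'],\qquad z(b,c)=\begin{cases}e_{c+1},&b\le B/10,\\ e_c,&b>B/10.\end{cases}$$

Let the attention logit be $\ln100$ for equal labels and $0$ otherwise. This transformer is realized by

$$W_E(b,c)=(e_c,z(b,c))\in\mathbb R^6,\quad W_Q=W_K=\sqrt{\ln100}\,[I\ \ 0],\quad W_V=[0\ \ I],\quad W_P=I.$$

*Properties 1 and 3.* We have $S=1+2(\xi-\xi')$, with $\xi,\xi'$ independent Bernoulli$(1/B)$ variables. As $B\to\infty$, we get $\mathrm{Var}\,S\to0$ and $L\to\ln(1+e^{-1})<\ln 2$, so $V\to0$. Fix $B$ so that Def. 1 holds.

Since $V<1$ is now fixed and $N=BK$, we have $NV^{N/12}\to0$ as $K\to\infty$. Thus (C1) and (C3) hold for large $K$, and $p_r\sim25/(16K)$. Condition (C2) reads $K>0.72K$.

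The variable $M$ equals $-\gamma$ with probability $0.9$ and $\gamma$ with probability $0.1$. Here $\gamma=1$ if $O=z$, and $\gamma=\frac{e-1}{e+2}$ if $O=\mathrm{softmax}(z)$. So $\mu=0.8\gamma>0$ and $t=10\gamma/9>\gamma$. This gives $\Delta=0.1$ and $p_t=e^{-n/50}$.

*Property 2.* Each token is stored $K/3$ times in expectation. By the law of large numbers, with probability tending to one every token is stored between $0.33K$ and $0.34K$ times. Assume this, and let $K\ge100$.

For a query $(b,c)$, its own copies have similarity $3$, and the other tokens of topic $b$ have similarity $2$. The other tokens of label $c$ have similarity $1$. Together these make up more than $K$ entries, so nothing of similarity $0$ is retrieved. Each wrong label is therefore retrieved at most $0.34K$ times. The same holds for label $c$, because an entry of similarity $1$ is retrieved only after at least $0.66K$ entries of similarity $2$.

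Thus each label occupies at most $0.34K+1$ prompt positions. Every weight between equal labels is then at least

$$\frac{100}{100(0.34K+1)+K}=\frac1{0.35K+1}\ge d^+.$$

*Property 4.* Suppose $z(x)=e_k$. For any prompt, the sum in (1) is a probability vector whose $k$-th coordinate is at least $a_{K+1}>0$. So coordinate $k$ of $z^{\rm rag}(x)$ exceeds $1$, and the others are below $1$. Both models predict $k$, and hence $\hat R_{\rm rag}=\hat R$. ∎

*Remark (RAG can be strictly worse).* Add a token $x^*$ that is never stored and is queried with probability $0.01$. Give it the label, similarities and attention logits of $(1,0)$, and the scores $(0.4,0.3,0.3)$. Then $\mu\ge0.792\gamma$, so $t>\gamma$ and $\Delta=0.099$. Properties 1 and 2 persist.

The vanilla model answers $x^*$ correctly. On the event used for Property 2, the copies of $(1,0)$, whose score vector is $e_1$, receive total weight at least $0.33/0.36>0.9$. So RAG answers $x^*$ wrongly, and all other predictions are unchanged. By Lem. 1, $\mathbb P[\hat\alpha_{\rm rag}>\hat\alpha]\to1$ as $n,K\to\infty$.

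### C.3. Proof of Prop. 1

Let $x^-$ be a negative token in $\operatorname{supp}\mathcal D_{\rm ext}$ of greatest similarity to $x$. By (A1) and Cantelli's one-sided Chebyshev inequality,

$$\mathbb P[S\le0]\le\frac{\mathrm{Var}\,S}{\mathrm{Var}\,S+(\mathbb ES)^2}<\frac12 .$$

Let $W$ count the stored entries that are strictly more similar to $x$ than $x^-$ is. Then $W\sim\mathrm{Bin}(N,\pi)$ with $\pi\ge r/2$. These entries outrank every negative, so a negative is retrieved only if $W<K$. By Markov's inequality and $1-e^{-1}>1/2$,

$$\mathbb P[W<K]\le e^K\,\mathbb Ee^{-W}\le e^K(1-\pi/2)^N\le e^{K-rN/4}.\qquad∎$$

### C.4. Proof of Thm. 3

*Proof sketch.* With only positives in the prompt, RAG is correct whenever $M<t$. The vanilla model is correct only when $M<0$.

*Proof.* By Prop. 1 and a union bound, all $n$ calibration queries retrieve only positives, except with probability at most $ne^{K-rN/4}$. For such a query $x$ and any $c\ne g(x)$, Eq. (1), Def. 2(a) and (A2) give

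$$z^{\rm rag}_c(x)-z^{\rm rag}_{g(x)}(x)\ \le\ (1+a_{K+1})M(x)-Kd^+\mu\ \le\ 2\big(\max\{M(x),0\}-t\big).$$

Since $t>0$, the right side is negative whenever $M(x)<t$. So RAG keeps every correct answer and repairs every error with $0\le M(x)<t$.

Some calibration query has $0\le M(x)<t$, except with probability $(1-\Delta)^n$. Outside the two exceptional events we have $\hat R_{\rm rag}<\hat R$, and Lem. 1 gives (3).

It remains to compare constants. For $0\le v<1$ we have $\frac1{1-v}\ge4v$. Integrating from $0$ to $\Delta$ gives $(1-\Delta)^n\le e^{-2n\Delta^2}=p_t$. The condition on $rN$ is equivalent to $ne^{K-rN/4}\le1/K$. Under Def. 1 and (C3), the sum in $p_r$ lies in $[0,2/3)$, so $p_r\ge25/(16K)>1/K$. ∎

## D. Proofs for Sec. 6

### D.1. Proof of Lem. 2

Put $f=1-R\ge0$ and $m=\mathbb E_{\mathcal D}f$. The unit vectors $\sqrt p$ and $\sqrt q$ in $L^2$ make an angle $\varphi\le\theta$. Write $\sqrt q=\cos\varphi\,\sqrt p+w$, where $w\perp\sqrt p$ and $\|w\|=\sin\varphi$. Expanding the square and applying Cauchy–Schwarz,

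$$\mathbb E_{\mathcal Q}f=m\cos^2\varphi+2\cos\varphi\,\big\langle(f-m)\sqrt p,\,w\big\rangle+\int fw^2\ \ge\ \cos\varphi\,(m\cos\varphi-2\sigma\sin\varphi).$$

As $\mathbb E_{\mathcal Q}f\ge0$, we may replace the last bracket by its positive part. Both factors are then nonnegative and nonincreasing on $[0,\pi/2]$, so we may replace $\varphi$ by $\theta$. Hence $\mathbb E_{\mathcal Q}f\ge m\cos^2\theta-\sigma\sin2\theta$, which is the claim. ∎

### D.2. Proof of Thm. 4

For $n\ge2$ i.i.d. losses in $[0,1]$, each of the inequalities

$$\mathbb E_{\mathcal D}R\le\hat R+\sqrt{\frac{\ln(4/\delta)}{2n}},\qquad\sigma\le\sqrt{\hat V}+\sqrt{\frac{2\ln(4/\delta)}{n-1}}$$

fails with probability at most $\delta/4$. The first is due to Hoeffding (1963), and the second to Maurer & Pontil (2009, Thm. 10). When both hold, Lem. 2 gives $\mathbb E_{\mathcal Q}R\le\min\{G_\rho,1\}$ for all admissible $\rho$ and $\mathcal Q$. Lem. 1 gives $\min\{G_\rho,1\}\le\hat\alpha(\rho)$. ∎
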